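# Fluctuation-driven plasticity can stabilize graded weights in linear rate networks, up to a sharp limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Hebbian plasticity is expected to push synapses to their bounds. Devalle and Roxin found this for two linear rate neurons with a balanced spike-timing window, under the oscillatory and noisy drives they considered. We determine how far the finding extends to $N$ neurons and arbitrary non-constant stationary input. We use their averaged equations and their window, and we require saturated synapses to be pushed strictly against their bounds.

Suppose that the input has no fluctuations below a fixed frequency and that individual synapses are weak, as they are in large networks. If all neurons fluctuate with comparable amplitudes, every synapse in a stable state is saturated. For arbitrary amplitudes, some neuron must still have all its outputs saturated, so at most $(N-1)^2$ synapses take intermediate values. This bound is attained. Once the outputs of one neuron are saturated and not all zero, almost every choice of the remaining weights is locally exponentially stable under some fixed periodic input, in any prescribed frequency band. If arbitrarily slow and fast tones are allowed, then for every $N$ an open set of networks can be stabilized with no saturated synapse at all.

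## I. Introduction

A synapse that helps to drive its target is strengthened by Hebbian plasticity, and then drives the target more. When the updates do not depend on the weight, this feedback usually ends only at the bounds of the allowed range. Saturation is the typical outcome for linear Hebbian rules with subtractive constraints [2] and for additive spike-timing dependent plasticity (STDP) [3]. Related instabilities appear in recurrent networks [4,5] and in a recent general analysis of convergent circuits [6]. Intermediate weights are normally obtained by changing the rule, through weight dependence [7], a decay term [8], or an anti-Hebbian or shifted window [9,10].

Devalle and Roxin [1] studied an additive rule whose window integrates to zero, so that only fluctuations in the rates change the weights. For two neurons they reported no fixed points, and the stable states in their phase diagrams are corners of the allowed range. One would like to extend this to all networks and inputs, since the search for stable states would then become a check of signs at corners.

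Here we show that such an extension holds for broad classes of inputs, and we find the largest extent to which it can fail. Call a synapse *graded* if its weight lies strictly between the bounds. For sufficiently weak synapses, the largest number of graded synapses in a stable state is as follows.

| Non-constant stationary input | Largest number of graded synapses |
|---|---|
| No slow components, comparable response amplitudes | $0$ |
| No slow components | $(N-1)^2$ |
| Unrestricted | $N(N-1)$, that is, all |

The main result is the construction behind the second line. The $(N-1)^2$ weights can be prescribed almost arbitrarily, and the input that stabilizes them never responds to the state of the network. Earlier work on stimulation used phase lags to strengthen or weaken pathways [11], or updated the stimulus from estimates of the connectivity [12]. To our knowledge, neither the stabilization of generic recurrent weights by a fixed input under this rule nor the exact count has been obtained before.

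## II. General network model

### A. Rates and plasticity rule

Label the neurons $0,\dots,n$, with $N=n+1\ge2$, and measure time in units of the neuronal time constant $\tau$. The rates obey

$$\dot r=Mr+I(t),\qquad M=W-1. \tag{1}$$

Scalars stand for multiples of the identity. The weight from $k$ to $j$ is $w_{jk}$, and throughout

$$w_{kk}=0,\qquad 0\le w_{jk}\le\bar w,\qquad g:=n\bar w<1 .$$

The eigenvalues of $M$ therefore have negative real parts. We call any matrix with this property *Hurwitz*. The two-neuron model of [1] has $\bar w=w_{max}$. Its network model has $\bar w=w_{max}/N$, which we call the *network scaling* when $w_{max}<1$ is fixed.

The window is $A(T)=pe^{-pT}$ for $T>0$ and $A(T)=-qe^{qT}$ for $T<0$, where $p=\tau/\tau_+$ and $q=\tau/\tau_-$. We assume $p>q>0$. The values used in [1] are $p=1/2$ and $q=1/6$. On the slow timescale,

$$\dot w_{jk}=F_{jk}(W)=\int A(T)\,\mathrm E[r_j(t+T)r_k(t)]\,dT, \tag{2}$$

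except that a weight cannot cross a bound. Here $\mathrm E$ averages over the fast time and any input noise.

> **Mathematical assumption: Averaged dynamics.** All results concern Eq. (2), the slow-plasticity equation of [1,13]. Spiking noise is not included.

The input may be any stationary signal that gives the rates finite variance, including sums of tones and white noise. Write $\mathrm E[r(t+T)r(t)^\top]=\int e^{i\omega T}dS(\omega)$. The measure $dS$ is positive semidefinite and satisfies $dS(-\omega)=dS(\omega)^\top$. With $s=i\omega$, define

$$G(s)=(s-M)^{-1},\qquad a(s)=\frac{(p+q)s}{(p-s)(q+s)} .$$

Then $F=\int a\,dS$ and $dS=G\,dQ\,G^*$, where $dQ$ is the spectral measure of the input. Explicitly,

$$a(i\omega)=(p+q)\,\frac{(p-q)\omega^2+i\omega(pq+\omega^2)}{(p^2+\omega^2)(q^2+\omega^2)} . \tag{3}$$

Since $a(0)=0$, constant inputs have no effect on the weights. They can be used to keep the rates positive in all our constructions.

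### B. Stable states of the slow dynamics

Perturb $W$ by $X$ with the input held fixed. To first order $G$ changes by $GXG$, so the drift changes by

$$\mathcal JX=\int a(s)\left[G(s)X\,dS+dS\,X^\top G(-s)^\top\right]. \tag{4}$$

Let $J$ denote the restriction of this map, in both argument and value, to the graded entries.

> **Mathematical assumption: Strict saturation.** A *stable state* is a Lyapunov-stable equilibrium in which every saturated synapse is pushed strictly against its bound. For corners this is the criterion of [1]. Equilibria with zero drift at a bound are not counted.

Near an equilibrium with strict saturation, the saturated weights return to their bounds in finite time, and the others then follow a smooth equation with Jacobian $J$. A stable state therefore has $\operatorname{tr}J\le0$. Conversely, if $J$ is Hurwitz, the state is locally exponentially stable.

## III. Drives that force saturation

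We measure the fluctuations of neuron $k$ by

$$d\mu_k=\left|\frac{a(s)}{1+s}\right|dS_{kk},\qquad P_k=\int d\mu_k .$$

The cosine of the phase of $a(s)/(1+s)$ is

$$c(\omega)=\frac{|\omega|\,(p-q+pq+\omega^2)}{\sqrt{(p^2+\omega^2)(q^2+\omega^2)(1+\omega^2)}} .$$

It is positive for all $\omega\ne0$, so an isolated synapse reinforces itself at every frequency. It tends to $1$ as $|\omega|\to\infty$ and to $0$ as $\omega\to0$. Finally, put $\delta=\bar w/(1-g)$, which is $O(1/N)$ in the network scaling.

**Theorem 1.** *Let $W$ be a stable state under a non-constant stationary input. Let $\kappa>0$ satisfy $\int c\,d\mu_k\ge\kappa P_k$ for all $k$.*

*(a) If $P_j\le\Lambda^2P_k$ for all $j,k$, and $\delta(1+\Lambda)<\kappa$, then no synapse is graded.*

*(b) If $\delta(1+\sqrt n)<\kappa$, then some neuron has no graded outgoing synapse. In particular, at most $(N-1)^2$ synapses are graded.*

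When the input has no fluctuations below a frequency $\omega_0>0$, one can take $\kappa=\inf_{\omega\ge\omega_0}c(\omega)>0$. Part (a) also covers network versions of both drives in [1].

**Corollary 1.** *In the network scaling, for all sufficiently large $N$, every stable state is a corner under either of the following drives:*

*(i) one tone of fixed frequency, with equal amplitudes and arbitrary phases, provided $w_{max}\le1/2$;*

*(ii) white noises of equal intensity, of which a fixed fraction $\eta>0$ is private to each neuron, while the rest has arbitrary correlations and delays.*

Appendix A proves these statements. It also shows that the threshold in (a) has the right order: in the network scaling, two tones of fixed frequencies can stabilize a graded synapse with $\Lambda=O(N)$.

## IV. Oscillatory drive in a fixed band

A graded synapse already appears in the two-neuron model of [1] if the input amplitudes are unequal. Take $p=1/2$, $q=1/6$, $\bar w=0.9$ and $\omega=1/2$, which is about 8 Hz for $\tau=10$ ms. Drive neurons $0$ and $1$ with complex amplitudes $1$ and $z=-0.5+0.3i$.

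Set $w_{10}=0.9$, $w_{01}=x$, $\zeta=1+i/2$ and $D=\zeta^2-0.9x$. The responses are $R_0=(\zeta+xz)/D$ and $R_1=(0.9+\zeta z)/D$, and $a(i/2)=0.4+0.8i$. From $F_{jk}=\frac12\operatorname{Re}(aR_j\bar R_k)$ we obtain

$$2|D|^2F_{01}=0.05-0.124\,x,\qquad 2|D|^2F_{10}=0.17+0.036\,x .$$

Hence $(w_{01},w_{10})=(25/62,\,0.9)$ is exponentially stable.

The restoring force comes from the loop. A change in $w_{01}$ travels through neuron $0$ back to neuron $1$ and shifts its phase. Because neuron $1$ oscillates weakly, this shift outweighs the direct Hebbian feedback.

### A. Stabilization in networks

The same mechanism can hold a whole network in place.

> **Physiological assumption: Cell-specific drive.** Each neuron may receive its own sum of tones. The input is designed for the target network and is then left unchanged.

**Theorem 2.** *Let $N\ge2$, and fix any nonempty open interval of positive frequencies. Set each output weight $w_{10},\dots,w_{n0}$ of neuron $0$ to $0$ or $\bar w$, not all to $0$. For Lebesgue-almost every choice of the other $(N-1)^2$ weights in $(0,\bar w)$, there is a periodic input for which $W$ is a locally exponentially stable state. Apart from a constant, the input consists of $O(N^3)$ tones in the given interval.*

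The proof, in Appendix B, gives the neurons widely separated amplitudes that decrease with the index. The columns of $W$ then relax one after another. Within column $k$, the synapses onto neurons $j<k$ are made to act as a feedback controller for the synapses onto neurons $j>k$. Neuron $0$ has no larger partner to play this role, and its outputs are the ones left saturated.

Combining Theorems 1(b) and 2 gives the exact count.

**Corollary 2.** *Fix an open frequency band bounded away from zero, and let $\kappa$ be the infimum of $c$ on it. Suppose $\delta(1+\sqrt n)<\kappa$, which holds for all large $N$ in the network scaling. Over all non-constant stationary inputs fluctuating in this band, the largest number of graded synapses in a stable state is exactly $(N-1)^2$.*

## V. Oscillatory drive with slow components

Theorem 1 loses its force as the frequency tends to zero. This reflects a real change in what the rule can do.

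**Theorem 3.** *Consider matrices $W$ in which every synapse is graded.*

*(a) A symmetric $W$ is not a stable state for any non-constant stationary input.*

*(b) For $N=2$, every $W$ with $w_{01}\ne w_{10}$ is locally exponentially stable under some periodic input with three tones.*

*(c) For every $N\ge2$ there is an open set of such matrices, each locally exponentially stable under some periodic input with finitely many tones. Its closure contains all admissible symmetric matrices.*

The proof is in Appendix C. It uses a very slow tone and a very fast tone whose drifts cancel at the target. The slow tone is sensitive to the recurrent weights and the fast one is not, so an error in the weights upsets the cancellation. The bounds play no part in stabilizing these states.

## VI. Discussion

We have determined how many synapses balanced additive STDP can keep graded in a linear rate network with weak synapses. The answer depends on the range of amplitudes and frequencies available to the input.

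*Saturation:* Theorem 1 justifies looking for stable states at corners, as is done in [1], for large networks under the drives of Corollary 1. It does not assert that a stable state exists or that trajectories converge to one.

*Graded states:* Theorems 2 and 3 show that saturation is not a property of the rule alone. With the window fixed, and without homeostasis, weight dependence, inhibition or transmission delays, a fixed input can make a network correct small errors in its weights.

*Limitations:* The stability is local. The general constructions use very unequal amplitudes and precise cancellations, and we do not suggest that natural stimuli resemble them. Some inequality is unavoidable: in a fixed band and in the network scaling, even one graded synapse requires an amplitude ratio of order $N$. We have not determined the smallest ratio that allows $(N-1)^2$ graded synapses. For $N\ge3$, we also do not know whether almost every fully graded matrix can be stabilized.

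## Appendix A: Drives that force saturation

*Proof of Theorem 1.* Taking $X=e_je_k^\top$ in Eq. (4) gives the real number

$$\frac{\partial F_{jk}}{\partial w_{jk}}=\int a\left[G_{jj}\,dS_{kk}+\overline{G_{kj}}\,dS_{jk}\right]. \tag{A1}$$

Write $G=(1+E)/(1+s)$, where $E=\sum_{m\ge1}W^m/(1+s)^m$. The row sums of $W$ are at most $g$, so $(W^m)_{jk}\le\bar wg^{m-1}$. Hence $|E_{jk}|\le\delta$ for all $j,k$. The Cauchy–Schwarz inequality for the positive semidefinite measure $dS$ now gives, for $j\ne k$,

$$\frac{\partial F_{jk}}{\partial w_{jk}}\ge(\kappa-\delta)P_k-\delta\sqrt{P_jP_k}. \tag{A2}$$

Since the input is not constant, $\sum_kP_k>0$.

Under (a), all $P_k$ are positive and so is the right side of (A2). Any graded synapse would then give $\operatorname{tr}J>0$.

For (b), let $\Gamma$ be the set of graded pairs $(j,k)$, and suppose every neuron has a graded output. Then $\Sigma:=\sum_\Gamma P_k\ge\sum_kP_k>0$. Each neuron has at most $n$ inputs, so $\sum_\Gamma P_j\le n\Sigma$. By Cauchy–Schwarz, $\sum_\Gamma\sqrt{P_jP_k}\le\sqrt n\,\Sigma$. Summing (A2) over $\Gamma$ gives

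$$\operatorname{tr}J\ge(\kappa-\delta-\delta\sqrt n)\,\Sigma>0,$$

which contradicts stability. ∎

*Proof of Corollary 1.* Since $\delta\to0$, it suffices to find $\kappa$ and $\Lambda$ independent of $N$ and $W$.

In case (i), put $b=w_{max}/|1+s|<1/2$. The absolute row sums of $E$ are at most $b/(1-b)<1$. We may therefore take $\Lambda=1/(1-2b)$ and $\kappa=c(\omega)$.

In case (ii), normalize the input spectral density so that $Q_{kk}=1$. Then $Q\succeq\eta$ and $|Q_{jk}|\le1$. Each row of $G$ has $\ell^1$ norm at most $1/[(1-w_{max})|1+s|]$. Its $\ell^2$ norm is at least $1/\|s-M\|_2\ge1/(2|1+s|)$. Thus

$$\frac{\eta}{4}\le|1+s|^2S_{kk}(\omega)\le\frac1{(1-w_{max})^2}.$$

Take $\Lambda^2=4/[\eta(1-w_{max})^2]$ and $\kappa=\kappa_0/\Lambda^2$, where $\kappa_0>0$ is the mean of $c$ under the finite measure $|a|\,|1+s|^{-3}d\omega$. ∎

*Sharpness of the amplitude threshold.* Work in the network scaling. Set all weights to $\bar w$ except $w_{01}$, which is slightly smaller. Fix distinct positive frequencies $\omega_1,\omega_2$, and put $a_m=a(i\omega_m)$.

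Choose the input so that every neuron responds with complex amplitude $1$ at $\omega_1$. At $\omega_2$, let only neurons $0$ and $1$ respond, with $R_1=1$ and $R_0=(i\lambda-\operatorname{Re}a_1)/a_2$. Then $F_{01}=0$, and all synapses outside this pair have positive drift. Uniformly in $N$ and $\lambda>0$,

$$F_{10}=\frac\lambda2\operatorname{Im}\frac{a_2}{\bar a_2}+O(1),\qquad \frac{\partial F_{01}}{\partial w_{01}}=\frac\lambda2\operatorname{Im}G_{10}(i\omega_2)+O(1).$$

By Eq. (3), $\operatorname{Im}(a_2/\bar a_2)>0$. As $w_{01}\to\bar w$,

$$G_{10}\to\frac{\bar w}{(1+s+\bar w)(1+s-g)},$$

whose imaginary part is negative and of order $1/N$. Taking $\lambda$ to be a large constant times $N$ gives a stable state with $\Lambda=O(N)$.

## Appendix B: Oscillatory drive in a fixed band

We prove Theorem 2. Recall that a real pair $(A,B)$ is *controllable* if the columns of $B,AB,A^2B,\dots$ span the whole space. The pole assignment theorem [14] implies that $A+BK$ is then Hurwitz for some real $K$.

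We use the following consequence. If $(A,B)$ is controllable, the starred rows of

$$\begin{pmatrix}*&*\\B&A\end{pmatrix} \tag{B1}$$

can be chosen to make the matrix Hurwitz. To see this, apply the theorem to the controllable pair $\left(\begin{smallmatrix}0&0\\B&A\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1\\0\end{smallmatrix}\right)$.

### 1. Generic weights

Relabel the neurons so that $w_{n0}=\bar w$. Subscripts such as $>k$ denote sets of indices. We impose four conditions.

- **(G1)** Neither $-p$ nor $-q$ is an eigenvalue of $M$.
- **(G2)** For each $k\ge1$, the rows $e_k^\top M^m$, $0\le m\le n$, are linearly independent.
- **(G3)** For $1\le k<n$, the pair $(W_{>k,>k},W_{>k,0})$ is controllable.
- **(G4)** For each $k\ge1$, $pq\,[(1-W)^{-1}]_{kk}\ne1+p-q$.

Each says that finitely many rational functions of the free weights are nonzero. They therefore hold almost everywhere if they hold at one real point, which need not respect the bounds.

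Take $w_{k-1,k}=t$ for $1\le k\le n$, and set the other free weights to zero. Then (G3) holds for $t\ne0$, because $W_{>k,>k}$ is a multiple of a shift and $w_{n0}\ne0$.

Put $\lambda=(\bar wt^n)^{1/N}$ and $D=\operatorname{diag}((\lambda/t)^k)$. The matrix $\lambda^{-1}D^{-1}WD$ has ones on the superdiagonal and in position $(n,0)$. Its other nonzero entries lie in positions $(j,0)$ with $j<n$, and they are $O(t^{(j-n)/N})$. It therefore tends to a cyclic permutation matrix as $t\to\infty$. This gives (G2) for large $t$. Also, all eigenvalues of $W$ diverge in modulus and $[(1-W)^{-1}]_{kk}\to0$, which gives (G1) and (G4).

Now fix an admissible $W$ satisfying these conditions. By (G1), the matrices $a(M)$ and $a(-M)$ exist and are invertible. Put

$$\rho=a(M)\,a(-M)^{-1}.$$

These matrices and their inverses are real polynomials in $M$. Since

$$(p+q)\,a(M)^{-1}=pqM^{-1}+(p-q)-M, \tag{B2}$$

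condition (G4) says that $[a(M)^{-1}]_{kk}\ne0$. Equivalently, $a(M)$ remains invertible when row and column $k$ are deleted.

### 2. Two kinds of tones

A tone $\operatorname{Re}(Re^{i\omega t})$ in the rates of the target network is produced by the input $\operatorname{Re}[(i\omega-M)Re^{i\omega t}]$. We may therefore choose the response vector $R$ freely. Tones of distinct frequencies contribute additively to $F$ and $\mathcal J$.

For a real rational function $h$, write $\langle h\rangle_{kj}=\int h(i\omega)\,dS_{kj}$. A tone contributes $\frac12\operatorname{Re}[R_k\bar R_jh(i\omega)]$ to this quantity, and $\langle h(s)\rangle_{jk}=\langle h(-s)\rangle_{kj}$. With $x_k=Xe_k$, Eq. (4) becomes

$$\mathcal JX=\sum_{k,j}\Big[\langle a(s)G(s)\rangle_{kj}\,x_ke_j^\top+e_j\big(\langle a(-s)G(s)\rangle_{kj}\,x_k\big)^\top\Big]. \tag{B3}$$

The drifts are $F_{kj}=\langle a(s)\rangle_{kj}$ and $F_{jk}=\langle a(-s)\rangle_{kj}$.

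**Lemma 1.** *Fix $N+2$ distinct positive frequencies $\omega_m$, and put $s_m=i\omega_m$.*

*(i) Shared tones. Let $j\ne k$, and let $f$ be a real polynomial. There are complex numbers $\gamma_m$ with the following property. Tones confined to neurons $j$ and $k$, with $\frac12R_k\bar R_j=\gamma_m$, produce no drift, and the terms $(k,j)$ and $(j,k)$ of (B3) sum to*

$$e_jz^\top+\rho\,ze_j^\top,\qquad z=f(M)x_k .$$

*(ii) Private tones. Tones confined to neuron $k$, with powers $u_m=\frac12|R_k|^2$, produce no drift. They contribute $\alpha x_ke_k^\top+e_k(\beta x_k)^\top$, where*

$$\alpha=\sum_mu_m\operatorname{Re}[a(s_m)G(s_m)],\qquad\beta=\sum_mu_m\operatorname{Re}[a(-s_m)G(s_m)].$$

*If $u$ is formally allowed to range over $\mathbb R^{N+2}$, then $(\alpha,\beta)$ takes the value $(\rho f(M),f(M))$ for every real polynomial $f$, and also the value $(a(M),0)$.*

Negative powers will be used only to show that certain rational functions of $u$ are not identically zero.

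*Proof.* Let $\chi(s)=\det(s-M)$. Let $V$ be the space of real, strictly proper rational functions with denominator

$$(p^2-s^2)(q^2-s^2)\chi(s)\chi(-s).$$

It contains $a(\pm s)$ and the entries of $a(\pm s)G(\pm s)$, for all choices of signs. Numerators have degree less than $2N+4$, so an element of $V$ vanishing at every $s_m$ is zero. Consequently every real linear functional on $V$ has the form

$$h\mapsto\sum_m\operatorname{Re}[\gamma_mh(s_m)]. \tag{B4}$$

Apply this to

$$\ell(h)=\frac1{2\pi i}\oint\frac{h(s)f(s)}{a(-s)}\,ds .$$

The contour consists of small circles in the open left half-plane, enclosing the eigenvalues of $M$ but not $-p$ or $-q$. The functional is real by conjugation symmetry. Cauchy's formula gives

$$\ell(a(-s)G(s))=f(M),\qquad \ell(a(s)G(s))=\rho f(M),$$

$$\ell(a(\pm s))=0,\qquad \ell(a(\pm s)G(-s))=0 .$$

The first line evaluates the $(k,j)$ term. The second shows that both drifts and the $(j,k)$ term vanish. This proves (i).

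The formula in (ii) is the $(k,k)$ term of (B3). The choice $u_m=2\operatorname{Re}\gamma_m$ represents the functional $h\mapsto\ell(h(s))+\ell(h(-s))$. It therefore gives $(\alpha,\beta)=(\rho f(M),f(M))$.

Finally, direct calculation shows that

$$[a(s)-\rho\,a(-s)]\,G(s)=\frac{2(p-q)}{(p+q)^2}\,a(s)a(-s)\left(1+\frac{pq}{s}M^{-1}\right)a(M).$$

Take real parts at the points $s_m$. For positive $u$, it follows that $\alpha-\rho\beta$ is a positive multiple of $a(M)$. The pair $(\rho\beta,\beta)$ is attainable, since $\beta$ is a polynomial in $M$. Subtracting it from $(\alpha,\beta)$ and rescaling gives $(a(M),0)$. ∎

### 3. Separation of relaxation rates

The *pivots* of a block matrix $J^0$ are its successive Schur complements,

$$C_k=J^0_{kk}-J^0_{k,<k}\,(J^0_{<k,<k})^{-1}J^0_{<k,k}.$$

The following is a block form of the scaling argument of Fisher and Fuller [15].

**Lemma 2.** *Suppose that all pivots of $J^0$ are Hurwitz and that $J^\epsilon\to J^0$ as $\epsilon\to0$. Let $D_\epsilon$ multiply block $k$ by $\epsilon^k$. Then $J^\epsilon D_\epsilon$ is Hurwitz for small $\epsilon>0$.*

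*Proof.* Fix $k$. In $\det(J^\epsilon D_\epsilon-\epsilon^k\lambda)$, divide block column $l$ by $\epsilon^{\min(l,k)}$. The resulting polynomial in $\lambda$ converges to

$$(-\lambda)^d\det(J^0_{<k,<k})\det(C_k-\lambda),$$

where $d$ is the total size of the later blocks. By Rouché's theorem, each eigenvalue $\lambda$ of $C_k$ yields an eigenvalue $\epsilon^k(\lambda+o(1))$ of $J^\epsilon D_\epsilon$, counted with multiplicity. The groups for different $k$ are disjoint for small $\epsilon$, so together they exhaust the spectrum. ∎

Give each neuron $k\ge1$ a group of private tones with powers $\epsilon^ku^{(k)}$, where $u^{(k)}$ is positive. For each $j<k$, add a group of shared tones for the polynomial $\epsilon^kf_{jk}$, where $\deg f_{jk}\le n$. Split their amplitudes as

$$R_j=\sqrt2\,\epsilon^{k/2-1/4},\qquad R_k=\sqrt2\,\gamma_m\,\epsilon^{k/2+1/4},$$

where the $\gamma_m$ correspond to $f_{jk}$. All frequencies are distinct rational numbers in the prescribed interval, fixed in advance. The input is thus periodic, and all drifts vanish at $W$.

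The shared tones also contribute $(j,j)$ and $(k,k)$ terms to (B3). These act on $x_j$ with size $O(\epsilon^{k-1/2})=O(\epsilon^{j+1/2})$, and on $x_k$ with size $O(\epsilon^{k+1/2})$.

Column $0$ is saturated, so $x_0=0$. Take the off-diagonal entries of column $k$ as block $k$, for $1\le k\le n$. Then

$$J=\big(J^0+O(\sqrt\epsilon)\big)D_\epsilon .$$

Here $J^0$ maps a vector $x$ in column $k$ to the graded entries of

$$\alpha_kxe_k^\top+e_k(\beta_kx)^\top+\sum_{j<k}\left(e_jz_j^\top+\rho\,z_je_j^\top\right),\qquad z_j=f_{jk}(M)x, \tag{B5}$$

and $(\alpha_k,\beta_k)$ corresponds to $u^{(k)}$.

### 4. Choice of the pivots

We choose the parameters column by column. Suppose those of the earlier columns have positive powers and make the earlier pivots Hurwitz. Both properties survive small changes of those parameters.

*Rows $j>k$ of $C_k$.* By (B5), an earlier column $l$ affects column $k$ only in rows $j\le l$. Thus the rows $j>k$ of $C_kx$ are just $(\alpha_kx)_{>k}$. For $k<n$, the pivot has the form (B1) with

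$$A=(\alpha_k)_{>k,>k},\qquad B=(\alpha_k)_{>k,<k}.$$

By Lemma 1(ii), some real $u^{(k)}$ gives $\alpha_k=M$, and then $(A,B)$ is controllable by (G3). Controllability therefore holds outside the zero set of a nonzero polynomial in $u^{(k)}$. Fix a positive $u^{(k)}$ for which it holds. For $k=n$ there are no such rows, and any positive $u^{(n)}$ will do.

*Rows $j<k$ of $C_k$.* These rows form an affine function of $(f_{0k},\dots,f_{k-1,k})$. Its linear part $T_k$ takes values in the $k\times n$ matrices. The coefficients of $T_k$ are rational functions of the parameters of the earlier columns only. We claim that $T_k$ is onto for generic values of those parameters.

It suffices to check this at one formal parameter value. For every $1\le l<k$, take $(\alpha_l,\beta_l)=(a(M),0)$ and $f_{jl}=0$. Then $J^0_{<k,<k}$ is block diagonal, and it is invertible by (G4). Also $J^0_{k,<k}=0$. Row $j$ of $T_k(f)$ is therefore the functional

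$$x\mapsto e_k^\top f_{jk}(M)x,$$

which is arbitrary by (G2). So some maximal minor of $T_k$ is a nonzero rational function, and the claim follows.

Perturb the earlier parameters slightly so that $T_k$ is onto. We can now prescribe all rows $j<k$ of $C_k$, and by (B1) we choose them to make $C_k$ Hurwitz. This completes the induction. By Lemma 2, we can fix $\epsilon$ so that $J$ is Hurwitz.

### 5. The saturated column

It remains to push the outputs of neuron $0$ strictly against their bounds. Since $p\ne q$, the functions $a(s)$ and $a(-s)$ are linearly independent. By (B4), one more group of tones in neurons $0$ and $k$ can therefore give $F_{0k}=0$ and either sign of $F_{k0}$.

Add such a group for every $k\ge1$, with the outward sign. Make these tones weak enough that $J$ remains Hurwitz. There are $O(N^2)$ groups of $N+2$ tones in total, which completes the proof of Theorem 2. ∎

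## Appendix C: Oscillatory drive with slow components

### 1. Symmetric networks

Let $W$ be symmetric. For $\omega\ne0$, put $\alpha=\operatorname{Re}[a(s)G(s)]$ and $\beta=\operatorname{Re}[a(-s)G(s)]$. On an eigenvector of $-M$ with eigenvalue $\lambda>0$, these symmetric matrices have the respective eigenvalues

$$\frac{\lambda\operatorname{Re}a\pm\omega\operatorname{Im}a}{\lambda^2+\omega^2}.$$

By Eq. (3), both $\alpha+\beta$ and $\alpha-\beta$ are positive definite. Hence so is $\left(\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right)$, and $\beta_{jk}^2<\alpha_{jj}\alpha_{kk}$. Equation (A1) gives

$$\frac{\partial F_{jk}}{\partial w_{jk}}+\frac{\partial F_{kj}}{\partial w_{kj}}=\int\left[\alpha_{jj}\,dS_{kk}+\alpha_{kk}\,dS_{jj}+2\beta_{jk}\operatorname{Re}dS_{jk}\right]\ge0 .$$

The inequality is strict if neuron $j$ or $k$ fluctuates. Summing over pairs gives $\operatorname{tr}J>0$, which proves Theorem 3(a).

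### 2. A slow and a fast tone

From now on all synapses are graded. Write $H=G(0)=(1-W)^{-1}$ and $x\wedge y=xy^\top-yx^\top$.

Place two tones in neurons $0$ and $1$, at frequencies $\eta$ and $1/\eta$. In each, give the two neurons equal amplitudes and a phase difference of $\pm\pi/2$, so that

$$\langle h\rangle_{10}=-\langle h\rangle_{01}=\frac{\operatorname{Im}h(i\eta)}{\operatorname{Im}a(i\eta)}-\frac{\operatorname{Im}h(i/\eta)}{\operatorname{Im}a(i/\eta)} .$$

Both drifts vanish exactly, and both tones have power $O(1/\eta)$ as $\eta\to0$.

At the slow frequency, $\operatorname{Re}[a(\pm s)G(s)]=O(\eta^2)$. At the fast frequency, $a(\pm s)G(s)=O(\eta^2)$. Only the cross terms of the slow tone therefore survive in (B3), and the two tones contribute

$$\mathcal KX=(Hx_1)\wedge e_0-(Hx_0)\wedge e_1,$$

up to an error $O(\eta)$ that acts only on $x_0$ and $x_1$.

Let $\mathcal B$ be the space of zero-diagonal matrices supported in columns $0$ and $1$ that satisfy

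$$\varphi(X):=X_{01}+X_{10}=0 .$$

Since $\mathcal KX$ is antisymmetric, its first two columns form an element of $\mathcal B$. This defines a map $C_0:\mathcal B\to\mathcal B$. Put $U=\{2,\dots,n\}$, and use the coordinates $v=X_{01}$, $\xi_0=X_{U0}$ and $\xi_1=X_{U1}$. The flow of $C_0$ is

$$\begin{aligned}
\dot\xi_0&=H_{UU}\xi_1+vH_{U0},\\
\dot\xi_1&=-H_{UU}\xi_0+vH_{U1},\\
\dot v&=-H_{0U}\xi_0-H_{1U}\xi_1-(H_{10}-H_{01})v .
\end{aligned} \tag{C1}$$

**Lemma 3.** *The fully graded matrices for which $C_0$ is Hurwitz form an open set whose closure contains all admissible symmetric matrices. For $N=2$, this set is given by $w_{10}>w_{01}$.*

*Proof.* Openness is clear. For $N=2$, we have $C_0=-(w_{10}-w_{01})/(1-w_{01}w_{10})$.

Let $N\ge3$. For generic symmetric $W$, the pair $(H_{UU},H_{U0})$ is controllable. Indeed, this is the nonvanishing of a rational function, so one example suffices. Isolate neuron $1$, and join $0,2,3,\dots,n$ in a path with small positive weights. Then $H_{UU}^{-1}$ is tridiagonal with nonzero entries next to the diagonal, and $H_{U0}$ is a nonzero multiple of $H_{UU}e_2$.

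Fix such a generic symmetric $W$ with all synapses graded. Replace $H$ by

$$H+\gamma\,e_1e_0^\top+\operatorname{diag}(d),\qquad\gamma>0\text{ small},$$

choosing $d$ so that the inverse still has unit diagonal. The implicit function theorem allows this with $d\to0$ as $\gamma\to0$. Indeed, the relevant derivative in $d$ is minus the entrywise square of $1-W$, and that square is positive definite by the Schur product theorem. We obtain fully graded weight matrices arbitrarily close to $W$.

The new $H$ is symmetric except that $H_{10}-H_{01}=\gamma$. Its block $H_{UU}$ is still positive definite, and $(H_{UU},H_{U0})$ is still controllable. Along (C1),

$$\frac{d}{dt}\left(|\xi_0|^2+|\xi_1|^2+v^2\right)=-2\gamma v^2 .$$

Suppose $v\equiv0$. Then $z=\xi_0+i\xi_1$ satisfies

$$\dot z=-iH_{UU}z,\qquad\operatorname{Re}[(H_{0U}-iH_{1U})z]\equiv0 .$$

By controllability, the eigenvalues $\nu_m>0$ of $H_{UU}$ are distinct, and $H_{0U}$ annihilates none of its real eigenvectors. The functions $e^{\pm i\nu_mt}$ are linearly independent, so $z\equiv0$. LaSalle's invariance principle shows that $C_0$ is Hurwitz. ∎

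### 3. The remaining direction in the first two columns

Assume that $C_0$ is Hurwitz. Define $Y=y_0e_0^\top+y_1e_1^\top$ by

$$Hy_0=-e_0-\frac{e_1}{w_{01}},\qquad Hy_1=\frac{e_0}{w_{10}}+e_1 .$$

Then $Y\ne0$ has zero diagonal and $\mathcal KY=0$. Since $C_0$ is invertible, $Y\notin\mathcal B$, so $\varphi(Y)\ne0$.

Take $\mathcal B$ as block $0$, the line $\mathbb RY$ as block $1$, and column $k$ as block $k$ for $k\ge2$. Use the following tones:

- the slow and fast tones above, with $\eta=\epsilon^2$;
- private tones in neurons $0$ and $1$, with powers $\epsilon u^{(0)}$ and $\epsilon u^{(1)}$;
- the tones of Appendix B for the columns $k\ge2$.

All drifts vanish, and the input is periodic if $\epsilon$ and the fixed frequencies are rational. The error terms acting on columns $0$ and $1$ are $O(\epsilon^{3/2})$. Hence again

$$J=\big(J^0+O(\sqrt\epsilon)\big)D_\epsilon .$$

Now $J^0$ acts by $\mathcal K$ on block $0$, by the private tones of neurons $0$ and $1$ on block $1$, and by (B5) on the other blocks.

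The first pivot is $C_0$. Because $\varphi\circ\mathcal K=0$, the next pivot is the number

$$C_1=\frac{e_1^\top(\alpha_0+\beta_0)y_0+e_0^\top(\alpha_1+\beta_1)y_1}{\varphi(Y)} .$$

For one private tone of unit power, $\alpha+\beta=2\operatorname{Re}a\,\operatorname{Re}G$. At a sufficiently low fixed frequency, the two terms in the numerator thus have the signs of

$$(Hy_0)_1=-1/w_{01}<0\qquad\text{and}\qquad(Hy_1)_0=1/w_{10}>0 .$$

One private tone in the appropriate neuron therefore makes $C_1<0$.

For $N=2$ there are no further blocks. Label the neurons so that $w_{10}>w_{01}$. Lemmas 2 and 3 then prove Theorem 3(b), and also (c) for $N=2$.

### 4. The other columns

Let $N\ge3$. In addition to $C_0$ being Hurwitz, assume (G1)–(G4) and the following condition.

- **(G5)** The vectors $M^my_1$, $0\le m\le n$, span $\mathbb R^N$.

This is equivalent to the same condition on $e_0+w_{10}e_1$. In that form it is polynomial in $W$, and it holds for the directed path $0\to1\to\dots\to n$. Conditions (G1)–(G5) therefore define a dense open subset of the set in Lemma 3.

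Complete the private tones of neurons $0$ and $1$ to $N+2$ frequencies each. Keep the added powers positive but small enough that $C_1<0$. Blocks $0$ and $1$ affect a column $k\ge2$ only in rows $0$ and $1$. The induction of Appendix B.4 thus applies, provided we again find one formal parameter value at which $T_k$ is onto.

Equation (B2) and its analogue for $-M$ give

$$1+\rho=\frac{2(p-q)}{p+q}\,a(M),$$

which is invertible. By Lemma 1(ii), $\alpha_1+\beta_1$ can therefore be any real polynomial in $M$. Using (G5), choose $u^{(1)}$ so that $(\alpha_1+\beta_1)y_1=e_0$, and take $u^{(0)}=0$. For $2\le l<k$, take $(\alpha_l,\beta_l)=(a(M),0)$ and $f_{jl}=0$. Each such column affects only itself, and $C_1=1/\varphi(Y)$. Hence $J^0_{<k,<k}$ is invertible.

To compute $T_k(f)x$, start from the matrix $\sum_{j<k}(e_jz_j^\top+\rho z_je_j^\top)$ in (B5). Add the image under $J^0$ of an element of the earlier blocks, chosen so that the off-diagonal entries of columns $0,\dots,k-1$ vanish. Call the result $Z$. By the definition of the Schur complement, row $j$ of $T_k(f)x$ is $Z_{jk}$.

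For $2\le j<k$, the added terms do not touch this entry, so

$$Z_{jk}=e_k^\top f_{jk}(M)x .$$

For $j=0,1$, we have $Z_{kj}=0$, so $Z_{jk}=Z_{jk}+Z_{kj}$. Block $0$ contributes nothing to this sum, by antisymmetry. Block $1$ contributes at most a multiple of $e_k^\top(\alpha_1+\beta_1)y_1=0$. The other earlier blocks touch neither entry. Thus

$$Z_{jk}=e_k^\top(1+\rho)f_{jk}(M)x .$$

By (G2) and the invertibility of $1+\rho$, these $k$ functionals can be chosen arbitrarily and independently. So $T_k$ is onto at this parameter value.

The induction now makes every pivot Hurwitz using positive powers, and Lemma 2 makes $J$ Hurwitz for small rational $\epsilon$. Together with Lemma 3, this proves Theorem 3(c). ∎
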